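# Identifying Grade of Membership Models from a Single Covariate via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the covariate-assisted grade of membership model of Xu and Gu (2026), binary responses and auxiliary covariates depend linearly on the same mixed membership scores. The estimation theory for this model requires a growing number of items and at least as many covariates as extreme profiles. We ask how many covariates are needed to identify the $K$ profiles when the number of items is fixed and both the membership distribution and the noise distribution are unknown. Without covariates, no finite number of items suffices. Assuming independent covariate noise and a rank condition on the items, we show that one covariate suffices for every $K$, provided the membership density is a Dirichlet density times a positive continuous function. In this class the model is identifiable if and only if the covariate loadings are not the same for all profiles. Under the pure subject condition alone, the criterion becomes convex position of the loadings. We also construct a spectral estimator from two exponentially reweighted covariance matrices. For distinct loadings, a positive membership density of smoothness $s$, and bounded noise with endpoint exponent $\gamma$, it converges at the rate $N^{-s/(2s+K+3+\gamma)}$. This rate is minimax optimal for all $K\ge6$.

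## 1 Introduction

Surveys, disability questionnaires and educational tests typically put a modest number of categorical questions to a large number of people. The grade of membership (GoM) model (Woodbury et al., 1978; Erosheva et al., 2007) describes each respondent as a convex combination of $K$ extreme profiles. Substantive conclusions are drawn from the response probabilities of these profiles, so it matters whether the data determine them.

The guarantees we know for a fixed test length restrict either the membership distribution or the profiles. Most assume Dirichlet memberships (Anandkumar et al., 2012; Gu et al., 2023), a case for which sharp thresholds and rates are now available (Do et al., 2025; Nguyen and Ho, 2026). Others assume that memberships are normalized independent variables (Arabshahi and Anandkumar, 2017), or that each profile has an anchor word (Arora et al., 2012). Geometric methods avoid these restrictions by letting the number of observations per subject diverge (Nguyen, 2015; Chen and Gu, 2024).

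Xu and Gu (2026) added covariates whose means are linear in the memberships. They showed that covariates relax the rank conditions under which the conditional mean matrices of the data have a unique factorization. Snider et al. (2026) study a multimodal model in a similar way. Each row of these mean matrices is observed only once, however. The error bounds of Xu and Gu therefore need both the number of items $J$ and the number of covariates $W$ to grow, with $W\ge K$. They remark that their algorithm can also be run when $W<K$.

This raises the question studied here. *When the test length is fixed and the membership distribution is unknown, how many covariates does it take to identify the profiles?* A dimension count suggests $K-1$, since fewer covariates cannot distinguish all points of the simplex even without noise. We show that one is enough. Weighting subjects by an exponential of the covariate cancels its noise and pushes the memberships towards a face of the simplex. The vanishing coordinates become independent gamma variables after rescaling, and their independence reveals the facets through that face. Opposite signs of the exponent select disjoint faces, and every facet is recovered from at least one of them.

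We obtain three results. First, for continuous reweightings of Dirichlet distributions, the profiles are identifiable exactly when some covariate is not pure noise. Second, if continuity is replaced by the pure subject condition, the criterion becomes convex position of the loadings, which two covariates can achieve for any $K$. Third, we give a likelihood-free estimator with an entrywise error bound and a matching minimax lower bound.

Section 2 describes the model and the estimator, Section 3 states the guarantees, and Section 4 discusses related techniques and open cases. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$, and let $\mathbf 1$ be the all-one vector. Write $\|\cdot\|_\infty$ for the largest absolute entry, $\sigma_K(\cdot)$ for the $K$th singular value, and $\mathcal P_{\text{off-diag}}$ for the operator that sets the diagonal of a matrix to zero. For $s>0$ put $p=\lceil s\rceil$. The norm $\|h\|_{C^s}$ is the largest of the supremum norms of the derivatives of $h$ of order below $p$ and the $(s-p+1)$-Hölder constants of those of order $p-1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $J$ and the class parameters $s,\beta,\gamma,L$ introduced below.

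### 2.2 Model set up and motivation

We use the random-effect version of the model, with $K\ge2$ known. The data are $N$ independent copies $(R_i,X_i)$ of $(R,X)\in\{0,1\}^J\times\mathbb R^W$, where

$$
\pi\sim G,\qquad R_j\mid\pi\overset{\text{ind}}{\sim}\text{Bernoulli}\{(\Theta\pi)_j\},\qquad X=M\pi+\varepsilon. \tag{1}
$$

Here $\Theta=(\theta_1,\dots,\theta_K)\in[0,1]^{J\times K}$ and $M=(M_1,\dots,M_K)\in\mathbb R^{W\times K}$. The noise $\varepsilon$ is independent of $(\pi,R)$ and has an unknown mean-zero distribution $Q$.

**Definition 1 (Membership classes).** The class $\mathcal G_{\rm pure}$ consists of the distributions on $\Delta$ whose support contains every vertex. Its subclass $\mathcal G_{\rm cont}$ consists of the distributions $dG=h\,d\mathrm{Dir}(\beta)$, where $\beta\in(0,\infty)^K$ and $h$ is continuous and strictly positive on $\Delta$.

The first class is the population form of the pure subject condition. In the second, both $\beta$ and $h$ are unknown.

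A *block* is a set $A$ of $K-1$ items such that the columns of $\Theta_{A,:}$ are affinely independent. For blocks $A_1,A_2,\dots$, let $\bar R_a=(1,R_{A_a}^\top)^\top$, and let $\bar\Theta_a$ be the invertible matrix formed by placing $\mathbf 1^\top$ above $\Theta_{A_a,:}$. Then $E(\bar R_a\mid\pi)=\bar\Theta_a\pi$.

For $u\in\mathbb R^W$, let $E_u$ denote expectation when $G$ is replaced by the distribution proportional to $e^{u^\top M\pi}dG(\pi)$. Although this reweighting involves the latent scores, its effect on the responses is observable.

**Proposition 1.** *For every function $f$ and every $u$, the distribution of $(R,X)$ determines $E_uf(R)$. If $Ee^{u^\top\varepsilon}<\infty$, then*

$$
E_uf(R)=\frac{E\{f(R)e^{u^\top X}\}}{Ee^{u^\top X}}. \tag{2}
$$

Now fix one covariate, with loadings $m=(m_1,\dots,m_K)^\top$, and write $E_t$ for the tilt by $e^{tm^\top\pi}$. A strong tilt removes the influence of $h$ on the small coordinates.

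**Proposition 2.** *Let $G\in\mathcal G_{\rm cont}$ and let $m$ be nonconstant. Put $F=\arg\max_km_k$ and $a_l=\max_km_k-m_l$. As $t\to\infty$:*

*(a) the mixed moments of $(t\pi_l)_{l\notin F}$ under $E_t$ converge to those of independent gamma variables with shapes $\beta_l$ and rates $a_l$;*

*(b) $E_t(\pi\pi^\top)$ converges to a matrix with null space $\operatorname{span}\{e_l:l\notin F\}$.*

### 2.3 Spectral estimation from two tilts

For estimation, take $K\ge3$, two known disjoint blocks, and a single covariate $X$ with distinct loadings. Label the profiles so that $m_1<\dots<m_K$.

Let $\mu(t)$ and $C(t)$ be the mean and covariance matrix of $R$ under $E_t$. Bernoulli noise affects only the diagonal of $C(t)$. Since $\Theta\pi=\theta_K+\sum_{l<K}\pi_l(\theta_l-\theta_K)$, Proposition 2 gives $\mu(t)\to\theta_K$, and likewise $\mu(-t)\to\theta_1$. It also shows that the off-diagonal entries of $t^2C(\pm t)$ converge to those of

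$$
\Gamma^+=\sum_{l<K}\frac{\beta_l(\theta_l-\theta_K)(\theta_l-\theta_K)^\top}{(m_K-m_l)^2},\qquad
\Gamma^-=\sum_{l>1}\frac{\beta_l(\theta_l-\theta_1)(\theta_l-\theta_1)^\top}{(m_l-m_1)^2}. \tag{3}
$$

No tilt concentrates on any of the $K-2$ intermediate profiles. They can nevertheless be computed from (3), without knowing $m$ or $\beta$.

**Proposition 3.** *Let $A,B$ be disjoint blocks and $d=\theta_K-\theta_1$. Let the columns of $V_A$ and $V_B$ be orthonormal bases of $d_A^\perp$ and $d_B^\perp$, and set $H_\pm=V_A^\top\Gamma^\pm_{A,B}V_B$. Then $H_-$ is invertible, and $H_-^{-1}H_+$ has simple eigenvalues $\lambda_2<\dots<\lambda_{K-1}$. If $v$ is an eigenvector for $\lambda_l$ and $w=V_Bv$, then*

$$
\theta_{jl}=\theta_{jK}+\|d_A\|_2^2\,\frac{\Gamma^+_{j,B}\,w}{d_A^\top(\lambda_l\Gamma^-_{A,B}-\Gamma^+_{A,B})w}\qquad(j\notin B), \tag{4}
$$

*and the denominator is nonzero.*

Only off-diagonal entries appear in (4). The algorithm substitutes weighted sample moments, using Richardson extrapolation to reduce the bias from a finite tilt.

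**Algorithm 1 (Tilted spectral estimation).** The inputs are the data, disjoint blocks $A_1,A_2$, a tilt $t\ge1$ and an order $p$.

1. For $\tau=\pm t/k$, $k=1,\dots,p$, compute the mean $\hat\mu(\tau)$ and covariance matrix $\hat C(\tau)$ of the $R_i$ under weights proportional to $e^{\tau X_i}$.
2. With $c_k=(-1)^{k-1}\binom pk$, set
$$
\hat\theta_K=\sum_{k=1}^pc_k\hat\mu(t/k),\qquad \hat\theta_1=\sum_{k=1}^pc_k\hat\mu(-t/k),\qquad
\hat\Gamma^\pm=\sum_{k=1}^pc_k(t/k)^2\,\mathcal P_{\text{off-diag}}\hat C(\pm t/k).
$$
3. Apply Proposition 3 to these estimates with $(A,B)=(A_1,A_2)$. For items in $A_2$, exchange the two blocks.
4. Truncate all entries to $[0,1]$. If Step 3 is undefined or its eigenvalues are not real and simple, return the matrix with all entries $1/2$.

## 3 Theoretical guarantees

### 3.1 Identifiability

**Definition 2.** Two parameter sets $(\Theta,M,G,Q)$ and $(\tilde\Theta,\tilde M,\tilde G,\tilde Q)$ are *equivalent* if they give the same distribution of $(R,X)$. The model is *identifiable within $\mathcal G$* if every equivalent parameter set with $\tilde G\in\mathcal G$ satisfies $(\tilde\Theta,\tilde M)=(\Theta P,MP)$ for a permutation matrix $P$.

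No rank condition is imposed on the competing parameters.

**Theorem 1 (Continuous membership densities).** *Suppose $G\in\mathcal G_{\rm cont}$ and there are three disjoint blocks.*

*(a) If $M$ has two different columns, the model is identifiable within $\mathcal G_{\rm cont}$.*

*(b) If all columns of $M$ coincide, or there are no covariates, the model is not identifiable within $\mathcal G_{\rm cont}$, however large $J$ is.*

Part (a) allows arbitrary ties. A single covariate that only separates the first profile from the rest still identifies all $K$ profiles. Part (b) is a simple consequence of the familiar fact that $J$ items involve only the moments of $G$ up to order $J$ (Tolley and Manton, 1992).

Without continuity the answer changes.

**Theorem 2 (The pure subject condition alone).** *Suppose $G\in\mathcal G_{\rm pure}$ and there are two disjoint blocks.*

*(a) If no column of $M$ lies in the convex hull of the others, the model is identifiable within $\mathcal G_{\rm pure}$.*

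*(b) Suppose some column of $M$ lies in the convex hull of the others, $\Theta$ has entries in $(0,1)$, and $G$ has a density bounded away from zero and infinity. Then the model is not identifiable, even within the class of such densities.*

For $K\ge3$, the smallest number of covariates that can give identifiability is therefore one for positive continuous densities, and two for densities that are only bounded above and below. Neither number depends on $K$.

### 3.2 Finite-sample estimation error bounds

Take $W=1$ and $K\ge3$, and fix disjoint item sets $A_1,A_2$ of size $K-1$. Let $\mathcal M(s,\beta,L)$ consist of the triples $(\Theta,m,G)$ with $dG=h\,d\mathrm{Dir}(\beta)$ and

$$
\min_{a=1,2}\sigma_K(\bar\Theta_a)\ge L^{-1},\quad \|m\|_\infty\le L,\quad \min_k(m_{k+1}-m_k)\ge L^{-1},\quad h\ge L^{-1},\quad\|h\|_{C^s}\le L.
$$

The noise enters the error bound only through

$$
\Lambda_Q(t)=\max_{\tau=\pm t}\frac{Ee^{2\tau\varepsilon}}{(Ee^{\tau\varepsilon})^2},
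$$

which is taken to be infinite if an expectation diverges.

**Theorem 3.** *Let $b=\sum_k\beta_k-\min(\beta_1,\beta_K)$. For every parameter in $\mathcal M(s,\beta,L)$, every $Q$ and every $t\ge1$, Algorithm 1 with $p=\lceil s\rceil$ satisfies*

$$
E\|\hat\Theta-\Theta\|_\infty\lesssim t^{-s}+t^2\left\{\frac{t^b\Lambda_Q(t)}N\right\}^{1/2}.
$$

The first term is the bias. In the second, $N/\{t^b\Lambda_Q(t)\}$ is the effective sample size after weighting, and $t^2$ is the cost of rescaling a covariance of order $t^{-2}$.

For $\gamma\ge0$, let $\mathcal Q(\gamma,L)$ contain the mean-zero distributions with $\Lambda_Q(t)\le Lt^\gamma$ for all $t\ge1$. For suitable $L$, this class contains any bounded distribution that puts mass at least $cx^\gamma$ within distance $x\le1$ of each endpoint. Indeed, if $\varepsilon^*$ is the upper endpoint, the ratio at $\tau=t$ is at most $1/Ee^{t(\varepsilon-\varepsilon^*)}\le et^\gamma/c$. Uniform noise has $\gamma=1$, and finitely supported noise has $\gamma=0$.

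**Corollary 1.** *If $Q\in\mathcal Q(\gamma,L)$, the choice $t=N^{1/(2s+4+b+\gamma)}$ gives*

$$
E\|\hat\Theta-\Theta\|_\infty\lesssim N^{-s/(2s+4+b+\gamma)}.
$$

The exponent tends to $1/2$ as $s\to\infty$. For $N(0,\sigma^2)$ noise, $\Lambda_Q(t)=e^{\sigma^2t^2}$, and the choice $t=(\log N)^{1/2}/(2\sigma)$ gives the slower rate $(\log N)^{-s/2}$.

When $\beta=\mathbf 1$, the function $h$ is an arbitrary positive Hölder density and $b=K-1$. In this case Corollary 1 cannot be improved, except possibly for small $K$.

**Theorem 4 (Minimax rate).** *Let $s>0$, $\gamma\ge0$, $K\ge5$, $K+\gamma\ge6$ and $J\ge2K-2$. For every sufficiently large $L$, as $N\to\infty$,*

$$
\inf_{\hat\Theta}\ \sup_{\mathcal M(s,\mathbf 1,L)\times\mathcal Q(\gamma,L)}E\|\hat\Theta-\Theta\|_\infty\asymp N^{-s/(2s+K+3+\gamma)}.
$$

*The lower bound holds even if $m$ and $Q$ are known.*

Thus not knowing the noise distribution costs nothing in the rate, and adding a fixed number of items does not improve it.

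### 3.3 Discussion of assumptions

Three disjoint blocks exist for almost every $\Theta$ once $J\ge3K-3$. Conditions of this type are standard for latent class models (Allman et al., 2009).

Independence of the noise is stronger than the conditional mean-zero assumption of Xu and Gu, and some strengthening is necessary. A binary covariate whose mean is linear in $\pi$ has conditionally centred noise, but it is simply another item, so Theorem 1(b) applies. On the other hand, Theorems 1 and 2 allow heavy tails, arbitrary dependence among the coordinates of $\varepsilon$, and subject-specific noise variances drawn independently of $(\pi,R)$.

The profiles are identified even though $G$ usually is not. If $W<K-1$, choose $v\ne0$ with $Mv=0$ and $\mathbf 1^\top v=0$, and a smooth function $\varphi\neq0$ supported in the interior of $\Delta$. Adding a small multiple of $\partial_v^{J+1}\varphi$ to a density in $\mathcal G_{\rm cont}$ leaves the distribution of $(R,X)$ unchanged, by integration by parts along $v$. Theorem 1 therefore cannot be proved by recovering $G$ and reading off its support.

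## 4 Discussion

Covariates do more in the GoM model than enlarge the response matrix. One relevant covariate with independent noise identifies profiles that no finite number of additional items can identify.

Several ingredients of our argument are borrowed. Cancelling independent noise in a ratio of transforms is classical in measurement error models (Kotlarski, 1967; Schennach, 2004). When $M$ has affinely independent columns, that argument recovers all of $G$, so the new content of Theorems 1(a) and 2(a) lies in the affinely dependent case. The link between simplices, gamma variables and independent component analysis was used by Anderson et al. (2013) and Podosinnikova et al. (2015). Those methods need an exactly uniform, Dirichlet or gamma latent distribution, whereas here the covariate produces independence in a limit. Diagonalizing exponentially reweighted covariance matrices is due to Yeredor (2000) and Goyal et al. (2014). They tilt independent sources in freely chosen directions, while we have dependent coordinates and only one direction.

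Some cases remain open. We prove no lower bound for $K\le4$, for $K=5$ with $\gamma<1$, for general $\beta$, or for Gaussian noise. The optimal tilt depends on $s$, $b$ and $\gamma$, and we give no data-driven rule for choosing it. The results are theoretical, and Theorem 4 shows that accurate estimation needs large samples when the membership density is rough.

## Appendix A. Auxiliary results

### A.1 Proof of Proposition 1

Since $\pi$ is bounded, the function

$$
\Phi(\zeta)=\frac{E\{f(R)e^{\zeta u^\top M\pi}\}}{Ee^{\zeta u^\top M\pi}}
$$

is meromorphic on $\mathbb C$ and has no real poles. For small real $\tau$ we have $Ee^{i\tau u^\top X}\neq0$, and independence gives

$$
\Phi(i\tau)=\frac{E\{f(R)e^{i\tau u^\top X}\}}{Ee^{i\tau u^\top X}}.
$$

By the identity theorem, these values determine $\Phi(1)=E_uf(R)$. When $Ee^{u^\top\varepsilon}$ is finite, it cancels directly from the right side of (2). ∎

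### A.2 Proof of Proposition 2

Let $x=(\pi_l)_{l\notin F}$ and $|x|=\sum_lx_l$. Regard $w=\pi_F/(1-|x|)$ as a point of the face spanned by $\{e_k:k\in F\}$. Under $\mathrm{Dir}(\beta)$, the vector $w\sim\mathrm{Dir}(\beta_F)$ is independent of $x$, and $x$ has density proportional to

$$
(1-|x|)^{\sum_{k\in F}\beta_k-1}\prod_{l\notin F}x_l^{\beta_l-1}.
$$

The tilting weight is proportional to $e^{-ta^\top x}$. For a polynomial $\psi$, consider $t^{\sum_{l\notin F}\beta_l}E\{\psi(tx,\pi)e^{-ta^\top x}\}$. The region $|x|>1/2$ contributes an exponentially small amount. On its complement, substitute $x=\xi/t$. Dominated convergence gives the limit

$$
c\iint\psi(\xi,w)\,h(w)\prod_{l\notin F}\xi_l^{\beta_l-1}e^{-a_l\xi_l}\,d\xi\,d\mathrm{Dir}(\beta_F)(w),
$$

where $c>0$ does not depend on $\psi$. Dividing by the case $\psi=1$ proves (a). It also shows that $E_t(\pi\pi^\top)$ tends to the second moment matrix of a distribution whose support is the whole face, which proves (b). ∎

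### A.3 Proof of Proposition 3

For $1<l<K$, affine independence gives a unique $w_l$ with $w_l^\top(\theta_k-\theta_1)_B=1\{k=l\}$ for all $k$. These vectors form a basis of $d_B^\perp$, and they also satisfy $w_l^\top(\theta_k-\theta_K)_B=1\{k=l\}$. By (3),

$$
\Gamma^+_{:,B}w_l=\frac{\beta_l(\theta_l-\theta_K)}{(m_K-m_l)^2},\qquad
\Gamma^-_{:,B}w_l=\frac{\beta_l(\theta_l-\theta_1)}{(m_l-m_1)^2}. \tag{5}
$$

The vectors $V_A^\top(\theta_l-\theta_1)_A=V_A^\top(\theta_l-\theta_K)_A$, for $1<l<K$, form a basis of $\mathbb R^{K-2}$. Hence $H_-$ is invertible, and $V_B^\top w_l$ is an eigenvector of $H_-^{-1}H_+$ with eigenvalue

$$
\lambda_l=(m_l-m_1)^2/(m_K-m_l)^2.
$$

These eigenvalues increase strictly with $l$. Finally, (5) gives $(\lambda_l\Gamma^-_{:,B}-\Gamma^+_{:,B})w_l=\beta_l(m_K-m_l)^{-2}d$. This proves (4), whose right side does not depend on the scale of $w$. ∎

### A.4 Observable loadings

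**Lemma A.1.** *Let $G\in\mathcal G_{\rm pure}$ and let $A_1,A_a$ be disjoint blocks. Let $Y$ be a covariate, or an item outside $A_a$, with $E(Y\mid\pi)=c^\top\pi$. Then*

$$
c^\top\bar\Theta_1^{-1}=E(Y\bar R_a^\top)\{E(\bar R_1\bar R_a^\top)\}^{-1}.
$$

*In any equivalent parameter set, $A_1$ and $A_a$ are again blocks and the same identity holds.*

*Proof.* The matrix $S=E(\pi\pi^\top)$ is invertible because the support of $G$ spans $\mathbb R^K$. Conditional independence gives $E(\bar R_1\bar R_a^\top)=\bar\Theta_1S\bar\Theta_a^\top$ and $E(Y\bar R_a^\top)=c^\top S\bar\Theta_a^\top$, which proves the identity. An equivalent parameter set factors the same invertible matrix $E(\bar R_1\bar R_a^\top)$ into three square matrices. Each factor is invertible, so the same calculation applies. ∎

## Appendix B. Proofs of identifiability

Tildes refer to an equivalent parameter set. By Proposition 1, $E_uf(R)=\tilde E_uf(R)$ for all $u$ and $f$.

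### B.1 Proof of Theorem 1

**Part (a).** Every item lies outside $A_2$ or outside $A_3$. By Lemma A.1, the matrices $\Theta\bar\Theta_1^{-1}$ and $M\bar\Theta_1^{-1}$ are therefore the same for both parameter sets. Hence $T=\bar\Theta_1^{-1}\bar{\tilde\Theta}_1$ is invertible and

$$
\tilde\Theta=\Theta T,\qquad\tilde M=MT,\qquad\mathbf 1^\top T=\mathbf 1^\top.
$$

We must show that $T$ is a permutation matrix.

Choose a nonconstant row $m^\top$ of $M$. The corresponding row $\tilde m^\top=m^\top T$ is also nonconstant. Equating the two expressions for $E_t(\bar R_1\otimes\bar R_2\otimes\bar R_3)$ and inverting the $\bar\Theta_a$ gives

$$
E_t(\pi^{\otimes3})=\tilde E_t\{(T\tilde\pi)^{\otimes3}\}\qquad(t\in\mathbb R). \tag{6}
$$

Contracting with $\mathbf 1$ gives the same equality for moments of orders one and two.

Let $F$ and $\tilde F$ be the sets of maximizers of $m$ and $\tilde m$, and let $t\to\infty$ in the equality of second moments. By Proposition 2(b), $T^\top$ maps $\operatorname{span}\{e_l:l\notin F\}$ onto $\operatorname{span}\{e_l:l\notin\tilde F\}$. Thus $T_{F^c,\tilde F}=0$, and $Z=T_{F^c,\tilde F^c}$ is square and invertible.

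It follows that $(T\tilde\pi)_{F^c}=Z\tilde\pi_{\tilde F^c}$. Multiply by $t$ and apply (6) and Proposition 2(a). We obtain vectors $\xi$ and $\tilde\xi$, each with independent centred gamma coordinates, such that $\xi$ and $Z\tilde\xi$ have the same moments up to order three. For any vector $c$, therefore,

$$
\operatorname{diag}(E\xi_l^2)=ZD_2Z^\top,\qquad
\operatorname{diag}(c_lE\xi_l^3)=E\{(c^\top\xi)\xi\xi^\top\}=ZD_3Z^\top,
$$

where $D_2$ and $D_3$ are diagonal and $D_2$ is invertible. Consequently

$$
\operatorname{diag}(c_lE\xi_l^3/E\xi_l^2)=ZD_3D_2^{-1}Z^{-1}.
$$

Gamma variables have positive third central moments, so $c$ can be chosen to make the diagonal entries on the left distinct. The columns of $Z$ are eigenvectors of that matrix, and hence are multiples of distinct coordinate vectors. So every row of $T$ indexed outside $F$ has exactly one nonzero entry.

Letting $t\to-\infty$ gives the same conclusion for every row indexed outside $\arg\min_km_k$. That set is disjoint from $F$, so the conclusion holds for all rows. An invertible matrix with one nonzero entry per row and unit column sums is a permutation matrix.

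**Part (b).** For small $\delta>0$, let $T=(1-\delta)I+\delta K^{-1}\mathbf 1\mathbf 1^\top$. Then $\tilde\Theta=\Theta T$ has entries in $[0,1]$. The diameter of its set of columns is $1-\delta$ times that of $\Theta$, so it is not a column permutation of $\Theta$.

Equip the polynomials of degree at most $J$ on the affine hull of $\Delta$ with the inner product of $L^2\{\mathrm{Dir}(\beta)\}$. This finite-dimensional space contains a unique $g_\delta$ such that

$$
\int\psi g_\delta\,d\mathrm{Dir}(\beta)=\int\{\psi(T^{-1}\pi)-\psi(\pi)\}\,dG
$$

for every $\psi$ in the space. As $\delta\to0$, $g_\delta\to0$ uniformly on $\Delta$. Hence $d\tilde G=(h+g_\delta)\,d\mathrm{Dir}(\beta)$ belongs to $\mathcal G_{\rm cont}$ for small $\delta$.

By construction, $T\tilde\pi$ and $\pi$ have the same moments up to order $J$. The conditional probability of each response pattern is a polynomial of degree at most $J$, so the distribution of $R$ is unchanged. With $M$ and $Q$ unchanged, $X$ is independent of $R$ and has the same distribution in both models. ∎

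### B.2 Proof of Theorem 2

**Part (a).** By Lemma A.1 and Proposition 1, the vector $ME_u\pi=(M\bar\Theta_1^{-1})E_u\bar R_1$ is the same in both models. The tilted mean of a bounded variable tends to the maximum of its support, so

$$
\max_ku^\top M_k=\lim_{t\to\infty}u^\top ME_{tu}\pi=\max_ku^\top\tilde M_k\qquad\text{for all }u.
$$

The columns of $M$ and $\tilde M$ thus have the same convex hull. This hull has $K$ vertices, so $\tilde M=M$ after relabelling.

For each $k$, choose $u$ such that $u^\top M_l$ is uniquely maximized at $l=k$. Both tilted membership distributions converge to the point mass at $e_k$. Hence $\theta_k=\lim_{t\to\infty}E_{tu}R=\tilde\theta_k$.

**Part (b).** Write $M_k=Mc$ with $c\in\Delta$ and $c_k=0$. Put $v=e_k-c$ and $T=I+\delta ve_k^\top$, so that $Mv=0$ and $MT=M$.

Every $\pi\in\Delta$ has a unique representation $\pi=x+\tau v$, where $x$ lies in the facet $\{x_k=0\}$ and $0\le\tau\le\ell(x)=\min_{l:c_l>0}x_l/c_l$. In these coordinates $T$ multiplies $\tau$ by $1+\delta$. In particular, $T^{-1}\Delta\subset\Delta$.

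Under the uniform distribution $U$ on $\Delta$, the ratio $\eta=\tau/\ell(x)$ is uniform on $[0,1]$ and independent of $x$. Let $w_\delta$ be the polynomial of degree at most $J$ satisfying

$$
\int_0^1\eta^iw_\delta(\eta)\,d\eta=\frac{(1+\delta)^{-i}}{i+1}\qquad(0\le i\le J).
$$

Since $w_\delta\to1$ uniformly, $dU_\delta=w_\delta(\eta)\,dU$ is a probability distribution for small $\delta>0$. The distribution of $x$ is the same under $U$ and $U_\delta$. Given $x$, the vector $T\pi$ under $U_\delta$ has the same moments up to order $J$ as $\pi$ under $U$. Because $M\pi=Mx$, the pairs $(\Theta T,U_\delta)$ and $(\Theta,U)$ give the same joint distribution of $(R,M\pi)$.

Write $G=\kappa U+G_1$ with $\kappa>0$ and $G_1$ a nonnegative measure. Let $\tilde G$ be the sum of $\kappa U_\delta$ and the image of $G_1$ under $T^{-1}$. Its density is bounded away from zero and infinity. For small $\delta$, the set $(\Theta T,M,\tilde G,Q)$ is valid and equivalent to the original one. By affine independence, the new column $\Theta(e_k+\delta v)$ is not a column of $\Theta$. ∎

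## Appendix C. Proofs of estimation guarantees

### C.1 Proof of Theorem 3 and Corollary 1

We treat positive tilts. Negative tilts are symmetric.

**Bias.** Let $x=(\pi_l)_{l<K}$, $a_l=m_K-m_l$ and $b_+=\sum_{l<K}\beta_l\le b$. Call a function of $\tau\ge1/p$ *regular* if it has the form $\sum_{i<p}r_i\tau^{-i}+O(\tau^{-s})$ with $r_i=O(1)$, uniformly over $\mathcal M(s,\beta,L)$. Sums and products of regular functions are regular, and so is the reciprocal of a regular function bounded away from zero.

For a multi-index $\alpha$ with $|\alpha|\le2$, put

$$
I_\alpha(\tau)=\tau^{b_++|\alpha|}E(x^\alpha e^{-\tau a^\top x}).
$$

On $|x|\le1/2$, the density of $x$ is $\prod_lx_l^{\beta_l-1}$ times a function with bounded $C^s$ norm. Replace that function by its Taylor polynomial of degree $p-1$ at zero. The remainder is $O(|x|^s)$ and contributes $O(\tau^{-s})$ to $I_\alpha$.

Discarding the region $|x|>1/2$ and extending the polynomial integrals to the whole orthant cause exponentially small errors. The substitution $x=\xi/\tau$ now shows that $I_\alpha$ is regular. Restricting the expectation to $|x|\le1/(2p\tau)$ and using $h\ge1/L$ shows that $I_0\asymp1$.

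Thus $\tau^{|\alpha|}E_\tau x^\alpha=I_\alpha/I_0$ is regular. It follows that $\mu(\tau)$ and $\tau^2\mathcal P_{\text{off-diag}}C(\tau)$ are regular, with constant terms $\theta_K$ and $\mathcal P_{\text{off-diag}}\Gamma^+$. Since $\sum_{k=1}^pc_kk^i=1\{i=0\}$ for $0\le i<p$, Step 2 of the algorithm applied to population moments has error $O(t^{-s})$.

**Sampling error.** We use the standard argument for self-normalized importance sampling (Agapiou et al., 2017). Fix $\tau=t/k$ and put $V_i=e^{\tau X_i}/Ee^{\tau X}$. For $0\le f\le1$, let $\hat f=\sum_iV_if(R_i)/\sum_iV_i$. Then

$$
\hat f-E_\tau f=\Big\{N^{-1}\sum_iV_if(R_i)-E_\tau f\Big\}+\hat f\,\Big(1-N^{-1}\sum_iV_i\Big).
$$

By (2), both bracketed terms are centred. Hence $E|\hat f-E_\tau f|\le2(EV_1^2/N)^{1/2}$.

Convexity of the cumulant generating function makes $\Lambda_Q$ nondecreasing. Together with independence and $I_0\asymp1$, this gives

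$$
EV_1^2\le\Lambda_Q(t)\frac{Ee^{-2\tau a^\top x}}{(Ee^{-\tau a^\top x})^2}\lesssim t^b\Lambda_Q(t).
$$

Apply these bounds to $f=R_j$ and $f=R_jR_{j'}$. Writing $\Xi=(\theta_1,\theta_K,\mathcal P_{\text{off-diag}}\Gamma^\pm)$, we obtain

$$
E\|\hat\Xi-\Xi\|_\infty\lesssim t^{-s}+t^2\{t^b\Lambda_Q(t)/N\}^{1/2}.
$$

**Stability.** The output of Step 3 does not depend on the choice of $V_A$, $V_B$ or the scale of the eigenvectors. By Proposition 3, it is a smooth function of its input near every population value $\Xi$, because simple real eigenvalues and their eigenvectors vary smoothly.

The population values form a compact set, being a continuous image of the compact set of admissible $(\Theta,m)$. So there is a constant $c>0$ such that $\|\hat\Theta-\Theta\|_\infty\lesssim\|\hat\Xi-\Xi\|_\infty$ whenever $\|\hat\Xi-\Xi\|_\infty\le c$. Otherwise the same inequality holds because $\|\hat\Theta-\Theta\|_\infty\le1$. This proves the theorem, and substituting the stated $t$ proves the corollary. ∎

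### C.2 Proof of Theorem 4

The upper bound is Corollary 1. For the lower bound we shear the simplex, and then change its density so that the shear is visible only when $m^\top\pi$ is close to one of the $m_k$. Put

$$
\rho=N^{-1/(2s+K+3+\gamma)},\qquad\delta=\rho^s,\qquad n=K-2,
$$

and take $N$ large.

**Step 1: the shear.** Let $m_k=(k-1)/(K-1)$. Use the affine coordinates $z=m^\top\pi$ and $y=(\pi_2,\dots,\pi_{K-1})\in\mathbb R^n$. The slice of $\Delta$ at level $z$ is $\Delta_z=z\Sigma_0\cap(1-z)\Sigma_1$, where

$$
\Sigma_0=\Big\{y\ge0:\sum_lm_ly_l\le1\Big\},\qquad\Sigma_1=\Big\{y\ge0:\sum_l(1-m_l)y_l\le1\Big\}.
$$

It equals $z\Sigma_0$ for $z\le m_2$, and $(1-z)\Sigma_1$ for $z\ge m_{K-1}$.

Since $n\ge3$, there is a unit vector $v$ orthogonal to the centroids of $\Sigma_0$ and $\Sigma_1$. Choose a unit vector $u\perp v$ and set $Y=I+\delta uv^\top$. This matrix has determinant one and fixes both centroids. Let $T$ be the $K\times K$ matrix representing $(z,y)\mapsto(z,Yy)$. Then $m^\top T=m^\top$.

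Fix $\Theta^0$ with entries in $[1/4,3/4]$ for which $A_1$ and $A_2$ are blocks. The null hypothesis has item matrix $\Theta^0$ and uniform memberships. The alternative has item matrix $\Theta^1=\Theta^0T$. Affine independence gives $\|\Theta^1-\Theta^0\|_\infty\asymp\delta$.

**Step 2: moments of the slices.** For $|\alpha|\le J$, define

$$
D_\alpha(z)=\int_{\Delta_z}y^\alpha\,dy-\int_{Y\Delta_z}y^\alpha\,dy=\int_{\Delta_z}\{y^\alpha-(Yy)^\alpha\}\,dy.
$$

The last integrand is homogeneous of degree $|\alpha|$ with coefficients $O(\delta)$, and $D_0=0$.

We use the theorem of Curry and Schoenberg (1966). If a point is uniform on a simplex with $\nu$ vertices, then a nonconstant affine function of it has as density the B-spline of degree $\nu-2$ whose knots are the values at the vertices. At a knot of multiplicity $i$, this spline has $\nu-2-i$ continuous derivatives.

By aggregation of Dirichlet coordinates, $\int_{\Delta_z}y^\alpha dy$ is proportional to such a spline, with simple knots at $0$ and $1$ and multiplicity $1+\alpha_l$ at $m_l$. It has degree $n+|\alpha|$ and at least $n-1$ continuous derivatives. Therefore:

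(i) On each $[m_k,m_{k+1}]$, $D_\alpha$ is a polynomial of degree at most $n+|\alpha|$ with coefficients $O(\delta)$.

(ii) For $1<l<K$, the polynomial to the right of $m_l$ minus the one to its left equals $P_{\alpha l}(z-m_l)$, where $P_{\alpha l}(x)$ is divisible by $x^n$.

Scaling the slices near the two ends gives a third property:

(iii) On $[0,m_2]$ and $[m_{K-1},1]$, $D_\alpha$ is an $O(\delta)$ constant times $z^{n+|\alpha|}$ and $(1-z)^{n+|\alpha|}$, respectively. Both constants vanish for $|\alpha|\le1$, because $Y$ fixes the centroids.

**Step 3: the alternative density.** Let $\ell=\lceil\gamma\rceil$. Choose a function $\chi$ that vanishes outside $[0,1]$, is smooth on $(0,\infty)$, equals one on $[0,1/2]$, and satisfies

$$
\int\chi(x)x^i\,dx=0\qquad(0\le i\le n+J+\ell).
$$

It can be obtained from an ordinary cutoff by adding a polynomial times a bump function supported in $(1/2,1)$. The part of $D_\alpha$ that we leave unmatched is

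$$
U_\alpha(z)=\Big\{\chi\Big(\frac z\rho\Big)+\chi\Big(\frac{1-z}\rho\Big)\Big\}D_\alpha(z)+\sum_{l=2}^{K-1}\chi\Big(\frac{z-m_l}\rho\Big)P_{\alpha l}(z-m_l).
$$

The difference $D_\alpha-U_\alpha$ is smooth on $[0,1]$ and vanishes within $\rho/2$ of its endpoints.

Fix a closed ball in the interior of $\Sigma_0\cap\Sigma_1$. Choose smooth functions $\varphi_\alpha$ supported in it, with $\int y^{\alpha'}\varphi_\alpha(y)\,dy=1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le J$. With $\omega(z)=z(1-z)$, set

$$
g(z,y)=\sum_{|\alpha|\le J}\frac{D_\alpha(z)-U_\alpha(z)}{\omega(z)^{n+|\alpha|}}\,\varphi_\alpha\Big(\frac y{\omega(z)}\Big).
$$

For small $\delta$, the function $g(z,\cdot)$ is supported in $\omega(z)Y(\Sigma_0\cap\Sigma_1)\subset Y\Delta_z$. A change of variables gives

$$
\int y^\alpha g(z,y)\,dy=D_\alpha(z)-U_\alpha(z). \tag{7}
$$

In particular, $g$ integrates to zero.

By (i)–(iii), each fraction multiplying $\varphi_\alpha$ has $i$th derivative $O(\delta\rho^{-i})$ and vanishes unless $\omega\ge\rho/4$. On that set, the $i$th derivatives of $\varphi_\alpha(y/\omega)$ are $O(\rho^{-i})$. Thus the $i$th derivatives of $g$ are $O(\delta\rho^{-i})$ for $i\le p$. It follows that $\sup|g|\lesssim\delta$ and $\|g\|_{C^s}\lesssim\delta\rho^{-s}=1$.

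Give the alternative the density $h=1+g\circ T$ relative to the uniform distribution. Equivalently, $T\pi$ has density $(1+g)/|\Delta|$ on $T\Delta$, where $|\Delta|$ is the volume in $(z,y)$ coordinates. For large $L$ and $N$, both hypotheses belong to $\mathcal M(s,\mathbf 1,L)$.

**Step 4: the remaining discrepancy.** Under $\Theta^0$, the conditional probability of a response pattern $r$ is a polynomial $\sum_\alpha p_{r\alpha}(z)y^\alpha$ of total degree at most $J$. Under $\Theta^1$ it is the same polynomial evaluated at $T\pi$. Let $f_r^0$ and $f_r^1$ be the joint densities of $(R=r,z)$ under the two hypotheses. By (7),

$$
f_r^0-f_r^1=|\Delta|^{-1}\sum_\alpha p_{r\alpha}U_\alpha=\sum_{k=1}^K\psi_{rk}.
$$

Each piece has the form $\psi_{rk}(z)=\chi(x/\rho)P(x)$, where $x=z-m_k$ for $k<K$ and $x=1-z$ for $k=K$. The polynomial $P$ has degree at most $n+J$ and coefficients $O(\delta)$. By (ii) and (iii), it is divisible by $x^{\nu_k}$, where

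$$
\nu_1=\nu_K=K,\qquad\nu_k=K-2\quad(1<k<K).
$$

Hence $\psi_{rk}$ is supported within $\rho$ of $m_k$, is $O(\delta\rho^{\nu_k})$, and is orthogonal to all polynomials of degree at most $\ell$.

Let $f(z)\asymp\min(z,1-z)^n$ be the null density of $z$. Then

$$
f_r^0\ge4^{-J}f,\qquad|\psi_{r1}|+|\psi_{rK}|\lesssim\delta\rho^2f. \tag{8}
$$

**Step 5: adding the noise.** Suppose first that $\gamma>0$. Under both hypotheses let the noise have density $q(x)\propto(1-x^2)^{\gamma-1}$ on $(-1,1)$. This distribution belongs to $\mathcal Q(\gamma,L)$ for large $L$, and

$$
(f*q)(x)\gtrsim\min(x+1,2-x)^{n+\gamma}\qquad(-1<x<2). \tag{9}
$$

By (8), the chi-square divergence of the alternative from the null, for one subject, is at most a constant times

$$
\sum_{r,k}\int\frac{(\psi_{rk}*q)^2}{f*q}.
$$

Let $\eta$ be the distance from $x$ to $\{m_k-1,m_k+1\}$. If $\eta\le2\rho$, the convolution involves only noise values within $3\rho$ of $\pm1$, so $|(\psi_{rk}*q)(x)|\lesssim\delta\rho^{\nu_k+\gamma}$.

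If $\eta>2\rho$, subtract from $z\mapsto q(x-z)$ its Taylor polynomial of degree $\ell-1$ at $m_k$. This leaves the convolution unchanged. The remainder is $O(\rho^\ell\eta^{\gamma-1-\ell})$ on the support of $\psi_{rk}$, so

$$
|(\psi_{rk}*q)(x)|\lesssim\delta\rho^{\nu_k+1+\ell}\eta^{\gamma-1-\ell}\le\delta\rho^{\nu_k+\gamma}(\rho/\eta).
$$

Together the two bounds give

$$
\int(\psi_{rk}*q)^2\lesssim\delta^2\rho^{2\nu_k+2\gamma+1}. \tag{10}
$$

For $1<k<K$, the density $f*q$ is bounded below on the support of $\psi_{rk}*q$. These terms contribute $O(\delta^2\rho^{2K-3+2\gamma})$.

For $k=1$, the support lies in $[-1,1+\rho]$. On $x\ge-1+\rho$, (9) gives $f*q\gtrsim\rho^{K-2+\gamma}$, so (10) bounds the contribution by $O(\delta^2\rho^{K+3+\gamma})$. On $x<-1+\rho$, (8) bounds it by a constant times

$$
\delta^2\rho^4\int_{-1}^{-1+\rho}f*q\lesssim\delta^2\rho^4\rho^{K-1+\gamma}=\delta^2\rho^{K+3+\gamma}.
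$$

The case $k=K$ is symmetric.

If $\gamma=0$, take $\varepsilon=0$. Step 4 then gives directly the contributions $O(\delta^2\rho^{2K-3})$ from interior knots and $O(\delta^2\rho^{K+3})$ from the endpoints.

Since $K+\gamma\ge6$, we have $2K-3+2\gamma\ge K+3+\gamma$. In both cases the divergence for one subject is therefore $O(\delta^2\rho^{K+3+\gamma})=O(1/N)$, and the divergence for $N$ subjects is bounded by a constant $C$.

When the chi-square divergence is at most $C$, every test errs with probability at least $e^{-C}/4$ under one of the two hypotheses (Tsybakov, 2009, Theorem 2.2). Every estimator thus has maximum risk at least a constant multiple of

$$
\|\Theta^1-\Theta^0\|_\infty\asymp N^{-s/(2s+K+3+\gamma)}.
$$

The two hypotheses share $m$ and $Q$, which proves the final assertion. ∎
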